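# Uniform Mixing of the Output of a Wiener System

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Wiener system with a white Gaussian input and an absolutely summable impulse response is examined. The inner signal is assumed to have a positive spectral density, which is always the case in the presence of white inner noise. This signal is uniformly mixing only if it is finitely dependent. We show that the output can behave quite differently. To each Borel characteristic we assign a number called its margin, which is infinite for finite quantizers and for saturating and periodic characteristics. Let the margin exceed the peak of the normalized spectral density, and let the regression of the inner signal on the output be nonzero. Then the output is uniformly mixing if and only if the Hankel matrix of inner covariances maps $\ell^\infty$ boundedly into $\ell^2$. It is $\psi$-mixing if and only if the matrix maps $\ell^\infty$ boundedly into $\ell^1$. Both mixing rates are found up to constant factors. For noisy first-order subsystems with a positive pole, the margin is shown to be the threshold for $\psi$-mixing. Monotone characteristics are classified completely.**

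***Keywords*— Wiener system, uniform mixing, $\psi$-mixing, clipped Gaussian process, Hankel matrix, Grothendieck inequality.**

## I. Introduction

Many results on nonparametric inference from dependent data assume that the observed process is uniformly mixing; see, e.g., [3]. Greblicki [6, Sec. VII] considered whether such results apply to a Wiener system, in which a linear filter produces a Gaussian signal $V_n$ and the output is $Y_n=m(V_n)$. By a theorem of Ibragimov, a stationary Gaussian sequence is uniformly mixing only if its covariances vanish from some lag on [8, Theorem 17.3.2]. Greblicki concluded that uniform mixing leaves room for little more than filters with finite memory.

That argument concerns $V_n$, which is not observed. The main theme of [6] is, moreover, that $m$ may be any Borel function and need not be invertible. A Gaussian sequence fails to mix uniformly because a huge value is remembered for a long time, and a noninvertible characteristic may conceal huge values. We therefore ask: *for which filters and which characteristics is the output itself uniformly mixing, and how fast?*

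For the Gaussian sequence, the theory is classical. Strong mixing was studied by Kolmogorov and Rozanov [10] and characterized by Helson and Sarason [7]. Absolute regularity is characterized in [9], and Peller and Khrushchev [11] expressed these criteria through Hankel operators. Both properties pass from $V_n$ to $Y_n$. In the negative direction, Bai and Taqqu [1] gave functions of long-memory Gaussian sequences that are not strongly mixing. For uniform mixing and $\psi$-mixing, the Gaussian theory gives only the finitely dependent case; see [4, Theorem 7.1]. Special cases, such as a clipped first-order autoregression, may be folklore, but we know of no criterion even for the hard limiter.

We obtain such criteria when the impulse response is absolutely summable and $V_n$ has a positive spectral density. Each subsystem enters through its own quantity: the linear one through two norms of a Hankel matrix, and the nonlinear one through its margin.

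- If the margin exceeds the peak of the normalized spectral density, the two norms bound the two mixing coefficients from above (Theorem 4.1). In particular, a finite quantizer, a saturation or a periodic characteristic, placed after any noisy stable state-space filter, gives a geometrically $\psi$-mixing output.
- If $E\{V_0|Y_0\}$ is not zero, the same norms bound the coefficients from below (Theorem 5.1). Under both hypotheses we get necessary and sufficient conditions and exact orders (Theorem 5.2).
- For noisy first-order filters with a positive pole, $\psi$-mixing fails whenever the peak exceeds the margin (Theorem 6.1). For monotone characteristics the question is settled completely (Theorem 6.2).

Several ideas are borrowed. Interpolation of covariances is the method of Slepian [16]. Lemma A.2 is a superstability estimate of the kind introduced by Ruelle [14], which we prove in the form needed here. A simple sufficient condition that follows from our results, $\sum d|r_d|<\infty$ for the covariances $r_d$, resembles Ruelle's condition for one-dimensional lattice gases [13]. It is not necessary, and we reach the exact condition by means of Grothendieck's inequality.

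## II. Mixing Problems

The system is

$$
V_n=\sum_{i=0}^{\infty}k_iU_{n-i}+Z_n,\qquad Y_n=m(V_n),\tag{2.1}
$$

where $\sum|k_i|<\infty$ and $m$ is a real Borel function. The input $\{U_n\}$ and the noise $\{Z_n\}$ are independent white Gaussian sequences with zero mean and variances $\sigma_U^2>0$ and $\sigma_Z^2\ge0$. The state-space subsystems of [6] are a special case. Rescaling the argument of $m$, we assume that $\operatorname{var}V_0=1$. Put

$$
r_d=E\{V_0V_d\},\qquad f(\omega)=\sum_{d\in\mathbb Z}r_de^{-\mathrm i d\omega},\qquad a=\min f,\qquad b=\max f.
$$

The covariances are absolutely summable. **Unless stated otherwise, we assume that $a>0$.** Since $f\ge\sigma_Z^2$, this is automatic when the noise is present. By the Wiener–Lévy theorem, every centered stationary Gaussian sequence with absolutely summable covariances and a positive spectral density has a representation (2.1). Note that $a\le1\le b$.

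For $n\ge1$, the mixing coefficients of the output are

$$
\varphi(n)=\sup|P(B|A)-P(B)|,\qquad
\psi(n)=\sup\left|\frac{P(A\cap B)}{P(A)P(B)}-1\right|.
$$

The suprema are taken over events $A\in\sigma(Y_i;i\le0)$ and $B\in\sigma(Y_i;i\ge n)$ of positive probability. The output is *uniformly mixing* if $\varphi(n)\to0$, and *$\psi$-mixing* if $\psi(n)\to0$. Both sequences are nonincreasing and $\varphi\le\psi$. By the usual approximation, the suprema do not change if $A$ and $B$ depend on finitely many outputs.

The Euclidean norm is denoted by $|\cdot|$. For a matrix $H$ and $p=1,2$, let

$$
\|H\|_{\infty,p}=\sup\{\|Hx\|_p:\ x\text{ has finite support},\ \|x\|_\infty\le1\}.
$$

Constants may depend on the system, but not on $n$ or on the sets of time instants involved. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$ for all large $n$, with $0<c\le C<\infty$.

## III. Mixing Conditions

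### A. The linear subsystem

Define

$$
\Gamma_n=(r_{n+i+j})_{i,j\ge0},\qquad h_p(n)=\|\Gamma_n\|_{\infty,p},\qquad T(n)=\sum_{d\ge n}|r_d|.
$$

Clearly $T(n)\to0$, and

$$
h_1(n)\le\sum_{j\ge n}T(j),\qquad h_2^2(n)\le\sum_{j\ge n}T^2(j),\tag{3.1}
$$

with equalities if all $r_d$ are nonnegative.

*Lemma 3.1:* Let $p=1$ or $2$. Either $h_p(n)=\infty$ for all $n$, or $h_p(1)<\infty$ and $h_p(n)\to0$.

*Proof:* Deleting the first row of $\Gamma_n$ gives $\Gamma_{n+1}$. Hence $h_p(n+1)\le h_p(n)\le h_p(n+1)+T(n)$.

Suppose that $h_p(n)>\varepsilon>0$ for all $n$, and let $p'$ be the conjugate exponent. The matrix $\Gamma_{2l+1}$ is $\Gamma_1$ without its first $l$ rows and columns. We can therefore find vectors $x^{(i)},z^{(i)}$, supported on finite sets that are disjoint for different $i$, with

$$
\|x^{(i)}\|_\infty\le1,\qquad \|z^{(i)}\|_{p'}\le1,\qquad z^{(i)T}\Gamma_1x^{(i)}>\varepsilon.
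$$

For independent symmetric signs $\epsilon_i$,

$$
N\varepsilon\le E\Big\{\Big(\sum_{i\le N}\epsilon_iz^{(i)}\Big)^T\Gamma_1\sum_{i\le N}\epsilon_ix^{(i)}\Big\}\le N^{1/p'}h_p(1).
$$

Letting $N\to\infty$ gives $h_p(1)=\infty$. ∎

### B. The nonlinear subsystem

The *margin* of $m$ is

$$
s(m)=\sup\Big\{s\ge1:\ \operatorname*{ess\,sup}E\big\{e^{(1-1/s)V_0^2/2}\,\big|\,Y_0\big\}<\infty\Big\}.\tag{3.2}
$$

Since $V_0$ is standard normal, $s(m)\in[1,\infty]$ depends on $m$ alone. It measures how well $m$ conceals large arguments. For invertible $m$ it equals $1$.

We also use the regression $\mu(y)=E\{V_0|Y_0=y\}$. Up to a constant factor, this is the function estimated in [6]. We write $\mu\not\equiv0$ if $\mu(Y_0)$ is not almost surely zero. This holds for every nonconstant monotone $m$, and whenever $\operatorname{sign}m(v)=\operatorname{sign}v$.

*Lemma 3.2:* If $m$ takes finitely many values outside a bounded interval, or if $m$ is periodic, then $s(m)=\infty$. If $m(v)=ve^{-cv^2/2}$ with $c>0$, then $s(m)=\max(1,1/c)$.

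*Proof:* Put $\theta=1-1/s\in[0,1)$.

In the first case, there are $K$ and finitely many atoms $y_l$ of $Y_0$ such that $|V_0|\le K$ almost surely off the events $\{Y_0=y_l\}$. On such an event, the conditional expectation in (3.2) is at most $(1-\theta)^{-1/2}/P(Y_0=y_l)$.

If $m$ has period $\Delta$, then $Y_0$ is a function of $V_0\bmod\Delta$. Given that $V_0\bmod\Delta=v$, the expectation of $e^{\theta V_0^2/2}$ is

$$
\sum_{j}e^{-(1-\theta)(v+j\Delta)^2/2}\Big/\sum_je^{-(v+j\Delta)^2/2},
$$

which is bounded for $v\in[0,\Delta]$.

In the last case, $m$ is odd and each $y\in(0,\max m)$ has two preimages $v_1<v_2$. Their conditional probabilities are proportional to

$$
e^{-v^2/2}/|m'(v)|=e^{-(1-c)v^2/2}/|1-cv^2|.
$$

The preimages stay bounded unless $y\to0$, in which case $v_1\to0$ and $v_2\to\infty$. Thus, for $\theta>0$, the conditional expectation is bounded exactly when $\theta\le1-c$. ∎

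## IV. Upper Bounds for the Mixing Coefficients

Fix finite sets $I\subset\{i\le0\}$ and $J\subset\{j\ge n\}$. Let $R_I$ and $R_J$ be the covariance matrices of $V_I$ and $V_J$, and let $H=(r_{j-i})_{j\in J,\,i\in I}$. The supremum of $\|H\|_{\infty,p}$ over all such $I,J$ is $h_p(n)$. For $0\le t\le1$, put

$$
R_t=\begin{pmatrix}R_I&tH^T\\ tH&R_J\end{pmatrix}.
$$

Let $p_t$, $P_t$ and $E_t$ denote the density, probability and expectation under which $(V_I,V_J)\sim N(0,R_t)$. Thus $P_1$ is the true law, while $P_0$ has the same two marginals and makes them independent. The matrices $R_I$, $R_J$, $R_0$ and $R_1$ have spectra in $[a,b]$, and by convexity so has $R_t$. All of them belong to the class $\mathcal R$ of Appendix A.

Under the true law,

$$
V_J=\eta+\zeta,\qquad \eta=HR_I^{-1}V_I,\tag{4.1}
$$

where $\zeta\sim N(0,\Sigma)$ is independent of $V_I$. As $\Sigma^{-1}$ is a principal block of $R_1^{-1}$, we have $\Sigma\ge a\,\mathrm{Id}$.

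Suppose that $b<s(m)$, and let $M$ be the constant of Lemma A.2. That lemma and Lemma B.1 yield

$$
E\{F|\eta|^2\}\le2M\|H\|_{\infty,2}^2\tag{4.2}
$$

for every function $F=F(Y_I)\ge0$ with $EF=1$.

*Theorem 4.1:* Let $b<s(m)$. There is $C$ such that, for all $n\ge1$,

$$
\varphi(n)\le Ch_2(n),\qquad \log(1+\psi(n))\le Ch_1(n).
$$

*Proof:* Let $A\in\sigma(Y_I)$ and $B\in\sigma(Y_J)$ have positive probabilities. By (4.1) and Lemma B.3, $P(B|V_I)=\chi(\eta)$, where $|\nabla\chi|\le a^{-1/2}$. Using (4.2) with $F=\mathbf 1_A/P(A)$ and with $F=1$, we get

$$
|P(B|A)-P(B)|\le a^{-1/2}\big(E\{|\eta|\mid A\}+E|\eta|\big)\le2(2M/a)^{1/2}h_2(n).
$$

This proves the first bound.

For the second, let $V=(V_I,V_J)$ and $\xi=R_t^{-1}V$. Differentiating the normal density and using $E_t\{\xi\xi^T\}=R_t^{-1}$, we find

$$
\frac{\partial}{\partial t}\log p_t(V)=\xi_J^TH\xi_I-E_t\{\xi_J^TH\xi_I\}.
$$

Hence

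$$
\frac{d}{dt}\log P_t(A\cap B)=E_t\{\xi_J^TH\xi_I\mid A\cap B\}-E_t\{\xi_J^TH\xi_I\}.
$$

By Lemma A.2, every coordinate of $\xi$ has second moment at most $M$, both under $P_t$ and under $P_t(\cdot|A\cap B)$. By Lemma B.1, each term on the right is at most $2Mh_1(n)$ in absolute value. Integration over $[0,1]$ gives

$$
\left|\log\frac{P(A\cap B)}{P(A)P(B)}\right|\le4Mh_1(n),
$$

and so $\psi(n)\le e^{4Mh_1(n)}-1$. ∎

For a stable state-space subsystem, $r_d=O(\lambda^d)$ with some $\lambda<1$. By (3.1), the output is then $\psi$-mixing at a geometric rate, provided that $b<s(m)$.

## V. Lower Bounds for the Mixing Coefficients

Let $\mu\not\equiv0$. For $D=\{y:\mu(y)>0\}$, we have $E\{V_0\mathbf 1_D(Y_0)\}>0$. Replacing $m$ by $\mathbf 1_D\circ m$ cannot increase $\varphi$ or $\psi$. In proving lower bounds we may thus assume that

$$
m\text{ takes only the values }0,1,\qquad E\{V_0m(V_0)\}>0.\tag{5.1}
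$$

Then $s(m)=\infty$, so that Lemma A.2 and (4.2) apply. Put

$$
g=\tfrac12(m-EY_0),\qquad \gamma=E\{V_0g(V_0)\}>0.
$$

Note that $|g|\le1/2$ and $Eg(V_0)=0$.

We first show that reweighting the outputs can move the hidden signal by a fixed amount in many coordinates at once.

*Lemma 5.1:* Let (5.1) hold. There is $\delta>0$ with the following property. For every finite $I\subset\mathbb Z$ and every $u\in\mathbb R^I$, there is $F=F(Y_I)>0$ such that $EF=1$ and

$$
E\{F\,u^TR_I^{-1}V_I\}\ge\delta\|u\|_1 .
$$

*Proof:* Let $L$ be an integer, to be chosen independently of $I$ and $u$. Some residue class modulo $L$ meets $I$ in a set $S$ with $\sum_{i\in S}|u_i|\ge\|u\|_1/L$. Choose $\epsilon_i=\pm1$ with $\epsilon_iu_i=|u_i|$, and let $F$ be proportional to

$$
\prod_{i\in S}\big(1+\epsilon_ig(V_i)\big).
$$

Put $Q=R_S^{-1}$ and $\xi=QV_S$. The vector $E\{R_I^{-1}V_I|V_S\}=R_I^{-1}(r_{i-j})_{i\in I,j\in S}\,\xi$ equals $\xi$ on $S$ and zero elsewhere. It therefore suffices to prove that $\epsilon_iE\{F\xi_i\}\ge\gamma/2$ for all $i\in S$, and to take $\delta=\gamma/2L$.

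Given the other coordinates of $V_S$, the variable $V_i$ is normal with variance and mean

$$
\tau_i^2=1/Q_{ii}\in[a,1],\qquad w_i=-\tau_i^2\sum_{j\in S,\,j\ne i}Q_{ij}V_j .
$$

Moreover, $\xi_i=(V_i-w_i)/\tau_i^2$. Under the probability $F\,dP$, this conditional density is multiplied by $1+\epsilon_ig$ and renormalized. Consequently,

$$
\epsilon_iE\{F\xi_i\}=E\{F\,\Phi_{\epsilon_i}(w_i,\tau_i)\},\qquad
\Phi_\epsilon(w,\tau)=\frac{E\{Ng(w+\tau N)\}}{\tau\,[1+\epsilon Eg(w+\tau N)]},
$$

where $N$ is standard normal. Both functions $\Phi_{\pm1}$ are continuous, are bounded for $\tau^2\ge a$, and equal $\gamma$ at $(0,1)$.

Let $\kappa$ be the sequence of Lemma A.1, and put $\bar\kappa_L=\sum_{|d|\ge L}\kappa_d$. Minkowski's inequality and Lemma A.2 give

$$
1-\tau_i^2=Ew_i^2\le\bar\kappa_L^2,\qquad E\{Fw_i^2\}\le M\bar\kappa_L^2 .
$$

Since $\bar\kappa_L\to0$, the quantity $\epsilon_iE\{F\xi_i\}$ tends to $\gamma$ as $L\to\infty$, uniformly in $S$, $i$ and the signs. A sufficiently large $L$ completes the proof. ∎

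*Theorem 5.1:* Let $m$ be any Borel function with $\mu\not\equiv0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$,

$$
\varphi(n)\ge c\min(1,h_2(n)),\qquad \log(1+\psi(n))\ge c\,h_1(n).
$$

*Proof:* Assume (5.1), and fix $I$ and $J$ as in Section IV, with $H\ne0$. In this proof, $\xi_I=R_I^{-1}V_I$ and $\xi_J=R_J^{-1}V_J$.

*The bound for $\psi$.* Choose $x$ with $\|x\|_\infty\le1$ and $\|H^Tx\|_1=\|H\|_{\infty,1}$. Lemma 5.1 with $u=H^Tx$ gives $F(Y_I)$ such that $e=HE\{F\xi_I\}$ satisfies $\|e\|_1\ge x^Te\ge\delta\|H\|_{\infty,1}$. The same lemma, applied on $J$ with $u=e$, gives $G(Y_J)>0$ with $EG=1$ and

$$
E\{G\xi_J\}^TH\,E\{F\xi_I\}\ge\delta^2\|H\|_{\infty,1}.\tag{5.2}
$$

By the definition of $\psi$ and Jensen's inequality,

$$
\log(1+\psi(n))\ge\log E_0\{FG\,p_1/p_0\}\ge E_0\{FG\log(p_1/p_0)\}.\tag{5.3}
$$

With $\Delta=R_1-R_0$, we have

$$
R_1^{-1}=R_0^{-1}-R_0^{-1}\Delta R_0^{-1}+R_0^{-1}\Delta R_1^{-1}\Delta R_0^{-1}.
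$$

Also $\det R_1\le\det R_0$, by Fischer's inequality. Hence

$$
\log\frac{p_1}{p_0}\ge\xi_J^TH\xi_I-\frac1{2a}\big(|H\xi_I|^2+|H^T\xi_J|^2\big).
$$

The two blocks are independent under $FG\,dP_0$. By (5.2), (4.2) and the analogue of (4.2) on $J$, the right side of (5.3) is at least

$$
\delta^2\|H\|_{\infty,1}-\frac Ma\big(\|H\|_{\infty,2}^2+\|H^T\|_{\infty,2}^2\big).
$$

Every row and column of $H$ has $\ell^1$ norm at most $T(n)$. Since $|y|^2\le\|y\|_\infty\|y\|_1$, each squared norm above is at most $T(n)\|H\|_{\infty,1}$. As soon as $T(n)\le a\delta^2/4M$, we obtain $\log(1+\psi(n))\ge\frac12\delta^2\|H\|_{\infty,1}$. It remains to take the supremum over $I$ and $J$.

*The bound for $\varphi$.* Write $h=\|H\|_{\infty,2}$. By duality, there is $x$ with $|x|=1$ and $\|H^Tx\|_1=h$. Lemma 5.1 with $u=H^Tx$ and (4.2) give $F(Y_I)$ such that $e=E\{F\eta\}$ satisfies

$$
\delta h\le|e|\le(2M)^{1/2}h.\tag{5.4}
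$$

We next construct a bounded function of $Y_J$ that detects a shift in the direction $z=e/|e|$. Let

$$
X=\sum_{j\in J}z_jg(V_j),\qquad N=z^TR_J^{-1}V_J .
$$

The variable $N$ is normal with variance at most $1/a$, and $E\{N|V_j\}=z_jV_j$. Thus $E\{XN\}=\gamma$. The Hermite expansion of $g$ gives $|E\{g(V_i)g(V_j)\}|\le|r_{i-j}|$, whence $EX^2\le\rho$, where $\rho=\sum_{d\in\mathbb Z}|r_d|$.

Let $G$ be $X/K$ truncated to $[-1,1]$. By the inequalities of Hölder and Chebyshev,

$$
|E\{(X-KG)N\}|\le E\{|XN|\mathbf 1_{\{|X|>K\}}\}\le\rho^{1/2}(3/a^2)^{1/4}(\rho/K^2)^{1/4}.
$$

Fix $K$ for which this is at most $\gamma/2$. Then $E\{GN\}\ge c_1$, where $c_1=\gamma/2K$.

Regard $G$ as a function of $V_J$, and let $\chi(y)=EG(y+\zeta)$, with $\zeta$ as in (4.1). Both $E\{GN\}$ and $z^TE\nabla\chi(\eta)$ are the derivative at zero of $t\mapsto EG(V_J+tz)$. By Lemma B.3 and (4.2),

$$
z^T\nabla\chi(0)\ge c_1-(2/a)E|\eta|\ge c_1-(2/a)(2M)^{1/2}h.
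$$

As $F$ is a function of the finite-valued vector $Y_I$, the law $F\,dP$ is a mixture of conditional laws given past events. Using Taylor's formula, $E\eta=0$, (4.2) and (5.4), we get

$$
\begin{aligned}
2\varphi(n)&\ge E\{FG\}-EG=E\{F\chi(\eta)\}-E\chi(\eta)\\
&\ge e^T\nabla\chi(0)-a^{-1}\big(E\{F|\eta|^2\}+E|\eta|^2\big)\\
&\ge c_1\delta h-8Mh^2/a .
\end{aligned}
$$

Hence $\varphi(n)\ge c_1\delta h/4$ whenever $h\le\varepsilon$, where $\varepsilon=ac_1\delta/16M$.

If $h_2(n)\le\varepsilon$, take the supremum over $I$ and $J$. Otherwise, start from $I,J$ with $h>\varepsilon$ and remove elements of $J$ one at a time. Each removal lowers $h$ by at most $T(n)$. If $T(n)\le\varepsilon/2$, we reach a matrix with $h\in[\varepsilon/2,\varepsilon]$, and then $\varphi(n)\ge c_1\delta\varepsilon/8$. ∎

Theorems 4.1 and 5.1, together with Lemma 3.1, give our main result.

*Theorem 5.2:* Let $b<s(m)$ and $\mu\not\equiv0$.

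1. The output is uniformly mixing if and only if $h_2(1)<\infty$. In that case, $\varphi(n)\asymp h_2(n)$.
2. The output is $\psi$-mixing if and only if $h_1(1)<\infty$. In that case, $\psi(n)\asymp h_1(n)$. Otherwise, $\psi(n)=\infty$ for all $n$.

Neither the criteria nor the orders depend on the characteristic, as long as it satisfies the two hypotheses.

## VI. Systems with a Nonmixing Output

We now show that the margin is the true threshold for first-order subsystems.

*Theorem 6.1:* Let $V_n=W_n+Z_n$ and $W_{n+1}=\lambda W_n+U_n$, where $0<\lambda<1$, $\sigma_Z^2>0$ and $\operatorname{var}V_0=1$. Let $m$ be any Borel function.

1. If $b<s(m)$, then $\psi(n)=O(\lambda^n)$.
2. If $b>s(m)$, then $\psi(n)=\infty$ for all $n$. If, in addition, $m$ has finite or infinite limits at $+\infty$ and at $-\infty$, then $\varphi(n)=1$ for all $n$.

*Proof:* The first part follows from Theorem 4.1 and (3.1). Let $b>s(m)$, and note that $b=f(0)$. We claim that there are events $A_l\in\sigma(Y_i;i\le0)$ such that

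$$
P(|W_0|\le K\mid A_l)\to0\quad\text{as }l\to\infty,\text{ for every }K.\tag{6.1}
$$

If not, there are $K$ and $\varepsilon>0$ such that $P(|W_0|\le K\mid A)\ge\varepsilon$ for every past event $A$ of positive probability. Take a Borel set $D$ with $q=P(Y_0\in D)>0$, and let $q_L$ be the probability that $L$ consecutive outputs lie in $D$.

Since $0<\sigma_Z^2<1$, the density of $N(w,\sigma_Z^2)$ is at most $C_K$ times the standard normal density when $|w|\le K$. The noise $Z_0$ is independent of $W_0$ and of the earlier outputs. Therefore

$$
\varepsilon q_L\le P\big(|W_0|\le K;\ Y_i\in D\text{ for }-L<i\le0\big)\le C_Kq\,q_{L-1},
$$

and so

$$
q_L^{1/L}\le C_Kq/\varepsilon.\tag{6.2}
$$

To bound $q_L$ from below, fix an integer $u$ and let $\ell$ be the Lebesgue measure of $S=m^{-1}(D)\cap[u,u+1]$. Let $R$ be the covariance matrix of $(V_1,\dots,V_L)$, and let $\mathbf 1$ be the vector of ones. Summability of the covariances gives $|R\mathbf 1-b\mathbf 1|=o(L^{1/2})$. Hence $\mathbf 1^TR^{-1}\mathbf 1/L\to1/b$. For $v\in S^L$,

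$$
(v^TR^{-1}v)^{1/2}\le|u|(\mathbf 1^TR^{-1}\mathbf 1)^{1/2}+(L/a)^{1/2}.
$$

Also $\det R\le1$, by Hadamard's inequality. Integrating the normal density over $S^L$ gives

$$
\liminf_{L\to\infty}q_L^{1/L}\ge(2\pi)^{-1/2}\ell\exp\big[-\tfrac12(|u|b^{-1/2}+a^{-1/2})^2\big].
$$

On the other hand, $P(V_0\in S)\le(2\pi)^{-1/2}\ell\exp(-u^2/2+|u|)$. Combining both estimates with (6.2), we find

$$
P\big(V_0\in[u,u+1]\mid Y_0\in D\big)\le C\exp\big[-\tfrac12(1-1/b)u^2+C|u|\big],
$$

where $C$ does not depend on $D$ or $u$. Summation over $u$ shows that $E\{e^{(1-1/s)V_0^2/2}\mid Y_0\in D\}$ is bounded uniformly in $D$, for each $s\in[1,b)$. Thus $s(m)\ge b$. This contradiction proves (6.1).

Let $B_l$ be the image of $A_l$ under the time reflection $i\mapsto n-i$, and let $\alpha(w)=P(A_l|W_0=w)$. The process $\{W_i\}$ is Markov and reversible, so that $P(A_l\cap B_l)=E\{\alpha(W_0)\alpha(W_n)\}$. All terms of the Hermite expansion of this expectation are nonnegative. Keeping only the term of degree two, we obtain

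$$
1+\psi(n)\ge\frac{P(A_l\cap B_l)}{P(A_l)^2}\ge\frac{\lambda^{2n}}2\left(\frac{E\{W_0^2|A_l\}}{EW_0^2}-1\right)^2 .
$$

By (6.1), the right side tends to infinity with $l$.

Finally, let $m$ have limits at $\pm\infty$. The variable $Y_0$ is not almost surely constant, since otherwise $s(m)=\infty$. The two limits therefore have neighborhoods $O_+$ and $O_-$ with $P(Y_0\in O_\pm)<1$. Let $B$ be the event that $Y_n,\dots,Y_{n+N}$ all lie in $O_+$ or all lie in $O_-$. By ergodicity, $P(B)\to0$ as $N\to\infty$. For $j\ge1$, the variable $V_j-\lambda^jW_0$ is independent of the past. Hence (6.1) gives $P(B|A_l)\to1$ for each fixed $N$, and $\varphi(n)=1$. ∎

First-order subsystems can have an arbitrarily large peak $b$. Consequently, *a Borel characteristic gives a $\psi$-mixing output for every noisy stable state-space subsystem with $\operatorname{var}V_0=1$ if and only if its margin is infinite.*

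For monotone characteristics, all systems of Section II can be treated. We say that $m$ *saturates* if it is constant on $(-\infty,-K]$ and on $[K,\infty)$ for some $K$.

*Theorem 6.2:* Let $m$ be monotone and nonconstant. If $m$ saturates, both conclusions of Theorem 5.2 hold. If it does not, then either $r_d=0$ for all large $d$, and the output is finitely dependent, or $\varphi(n)=1$ for all $n$.

*Proof:* The first assertion follows from Lemma 3.2. For the second, let infinitely many $r_d$ be nonzero. By symmetry, we may assume that $m$ is nondecreasing and is not constant on any half-line $[K,\infty)$. Then $A_K=\{Y_0>m(K)\}$ has positive probability and is contained in $\{V_0>K\}$.

There is $v_0$ such that $\operatorname{sign}(V_j-v_0)$ is almost surely a function of $Y_j$. Let $q<1$ be the larger of $P(V_0>v_0)$ and $P(V_0<v_0)$. Choose $N$ instants $j\ge n$ with $r_j\ne0$, and let $B$ be the event that $\operatorname{sign}(V_j-v_0)=\operatorname{sign}r_j$ at all of them. If the instants are far enough apart, $P(B)\le2q^N$. Since the variables $V_j-r_jV_0$ are jointly independent of $V_0$, we have $P(B|A_K)\to1$ as $K\to\infty$. As $N$ is arbitrary, $\varphi(n)=1$. ∎

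## VII. Examples

Consider first the linear subsystem simulated in [6], i.e., $W_{n+1}=W_n/2+U_n$ with $\sigma_U^2=1$ and $\sigma_Z^2=0.1$. Here $\operatorname{var}V_0=43/30$. After normalization, $b=123/43$ and $r_d=(40/43)2^{-d}$ for $d\ge1$.

- For the increasing, unbounded characteristic used in [6], $\varphi(n)=1$ for all $n$.
- If that characteristic is clipped at any two finite levels, then $\varphi(n)\asymp\psi(n)\asymp2^{-n}$.
- For $m(v)=ve^{-cv^2/2}$ in the original units, there is an abrupt transition. If $0<c<10/41$, then $\varphi(n)\asymp\psi(n)\asymp2^{-n}$. If $c>10/41$, then $\varphi(n)=1$ for all $n$.

Next, let $m$ be the hard limiter, let $\sigma_Z^2>0$, and let $k_i$ be proportional to $i^{-\alpha}$ for $i\ge1$, with $k_0=0$ and $\alpha>1$. Then $r_d\asymp d^{-\alpha}$ and equalities hold in (3.1). Theorem 5.2 gives the following three regimes.

| Decay exponent | $\varphi(n)$ | $\psi(n)$ |
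|---|---|---|
| $1<\alpha\le3/2$ | does not tend to $0$ | $\infty$ |
| $3/2<\alpha\le2$ | $\asymp n^{3/2-\alpha}$ | $\infty$ |
| $\alpha>2$ | $\asymp n^{3/2-\alpha}$ | $\asymp n^{2-\alpha}$ |

The criteria cannot be expressed through $|r_d|$ alone. To see this, keep the hard limiter and take $3/2<\alpha\le2$. Let $r_d=c\,\epsilon_d2^{-l\alpha}$ for $2^l\le d<2^{l+1}$, with $c>0$ so small that $f>0$. If all $\epsilon_d=1$, then $h_1(1)=\infty$.

Now let each dyadic block carry Rudin–Shapiro signs, whose trigonometric polynomial is bounded by $2^{(l+1)/2}$; see [12]. The block contributes to $\Gamma_1$ a matrix of size at most $2^{l+1}$ and of spectral norm at most $c\,2^{(l+1)/2-l\alpha}$. Its $(\infty,1)$ norm is therefore $O(2^{l(3/2-\alpha)})$. These norms are summable, and the output is $\psi$-mixing.

## VIII. Discussion

The estimates in [6] use the pairs $(U_n,Y_n)$. For this process, the conclusion drawn there is correct whatever the nonconstant characteristic. Indeed, let $0<P(Y_0\in D)<1$, and let infinitely many $k_j$ be nonzero. Convolution with a normal density is injective on bounded functions, so there is $x$ with $P(m(V_0+x)\in D)\ne P(Y_0\in D)$. Given $|U_0-x/k_j|\le1$, the law of $V_j$ tends to $N(x,1)$ in total variation as $j\to\infty$ along the nonzero $k_j$. The pairs are thus not uniformly mixing. Our results concern the output alone, which is what is observed in prediction and in blind identification.

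The assumption $a>0$ cannot simply be dropped, even for the hard limiter. Let $V_n=X_n-X_{n-1}$, where $X_{n+1}=\lambda X_n+U_n$, $\sigma_U^2=1$ and $0<\lambda<1$. The density of $(X_1,\dots,X_L)$ is proportional to

$$
\exp\Big[-\tfrac12(1-\lambda)^2\sum_i x_i^2-\tfrac12\Theta\Big],\qquad
\Theta=\lambda\sum_i(x_{i+1}-x_i)^2+\lambda(1-\lambda)(x_1^2+x_L^2).
$$

On the event $A_L=\{X_1<\dots<X_L\}$, which is determined by the output, $0\le\Theta\le6\max x_i^2$. Given $A_L$, the vector is an ordered sample of $L$ independent normal variables, reweighted by $e^{-\Theta/2}\le1$. By Jensen's inequality, the normalizing constant is at least $L^{-C}$ for $L\ge2$. Before reweighting, the probability of $x_L\le K$ is exponentially small in $L$. Hence $P(X_L\le K|A_L)\to0$ for every $K$.

For $j\ge1$, the variable $V_{L+j}+(1-\lambda)\lambda^{j-1}X_L$ is independent of the past. Any fixed stretch of later outputs is therefore entirely negative with conditional probability tending to one, and $\varphi(n)=1$ for all $n$. By Theorem 4.1, an arbitrarily weak white noise added before the limiter makes the same output geometrically $\psi$-mixing.

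Our criteria extend the classical list. For the sequences considered here, $\{V_n\}$ is always strongly mixing [10]. It is absolutely regular exactly when $\sum_{d\ge1}d\,r_d^2<\infty$, i.e., when $\Gamma_1$ is a Hilbert–Schmidt matrix; see [9], [11]. The two stronger mixing conditions are degenerate for $\{V_n\}$. After clipping, they correspond to boundedness of the same matrix from $\ell^\infty$ to $\ell^2$ and from $\ell^\infty$ to $\ell^1$.

## IX. Conclusion

Uniform mixing of the output of a Wiener system does not force finite memory. Suppose that the inner spectral density is positive, its peak is below the margin, and the inverse regression is nonzero. Then two Hankel norms decide both uniform mixing and $\psi$-mixing, and they give the exact orders of the coefficients.

Some cases remain open. When $\mu\equiv0$, e.g., for even characteristics, Theorem 4.1 applies but we have no matching lower bound. For nonmonotone characteristics, we have not treated $b=s(m)$, and we have treated $b>s(m)$ only for the subsystems of Theorem 6.1.

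## Appendix A. The Wiener System

Let $\mathcal R$ be the class of symmetric matrices $R$, indexed by any finite set $\Lambda\subset\mathbb Z$, such that

$$
R_{ii}=1,\qquad |R_{ij}|\le|r_{i-j}|,\qquad a\,\mathrm{Id}\le R\le b\,\mathrm{Id}.
$$

*Lemma A.1:* There is an even summable sequence $\kappa$ such that $|(R^{-1})_{ij}|\le\kappa_{i-j}$ for all $R\in\mathcal R$.

*Proof:* For each $\Lambda$, choose a countable dense set of matrices in $\mathcal R$ with that index set. Translate the index sets of all chosen matrices so that they become disjoint. Form their direct sum, and complete it with ones on the unused diagonal positions.

The resulting matrix on $\mathbb Z$ is dominated by $|r_{i-j}|$ and has its spectrum in $[a,b]$. By Lemma B.2, its inverse is dominated by a summable $\kappa_{i-j}$, and $\kappa$ can be taken even. This proves the bound for the chosen matrices. It extends to $\mathcal R$ by continuity. ∎

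*Lemma A.2:* Let $b<s(m)$. There is $M$ with the following property. If $R\in\mathcal R$, $V\sim N(0,R)$, $Y=(m(V_i))_{i\in\Lambda}$ and $\xi=R^{-1}V$, then almost surely

$$
E\{V_i^2|Y\}\le M,\qquad E\{\xi_i^2|Y\}\le M,\qquad i\in\Lambda .
$$

*Proof:* Fix $s\in(b,s(m))$. Let $\nu_y$ be the conditional law of a standard normal variable given that $m$ takes the value $y$ at it. Let $\pi_y$ be the probability measure proportional to $e^{(1-1/s)v^2/2}\nu_y(dv)$. The normalizing integral is at least $1$. Applying (3.2) with a number between $s$ and $s(m)$, we get

$$
\int v^2\,\pi_y(dv)\le M_0
$$

for some $M_0$ and almost all $y$.

The law of $V$ is equivalent to the standard normal law, with density proportional to $\exp[-v^T(R^{-1}-\mathrm{Id})v/2]$. By Bayes' formula, its conditional law given $Y=y$ is proportional to

$$
e^{-v^TQv/2}\prod_{i\in\Lambda}\pi_{y_i}(dv_i),\qquad Q=R^{-1}-s^{-1}\mathrm{Id}.
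$$

Here $q\,\mathrm{Id}\le Q\le a^{-1}\mathrm{Id}$ with $q=1/b-1/s>0$, and $|Q_{ij}|\le\kappa_{i-j}$ for $i\ne j$. Let $x_i<\infty$ be the second moment of $v_i$ under this law. Put $x_i=0$ for $i\notin\Lambda$.

Take $S\subset\Lambda$ and $S'=\Lambda\setminus S$. Given $v_{S'}$, the law of $v_S$ is proportional to $e^{-\mathcal E}\pi_S$, where $\pi_S=\prod_{i\in S}\pi_{y_i}$ and

$$
\mathcal E=\tfrac12v_S^TQ_{SS}v_S+v_S^TQ_{SS'}v_{S'} .
$$

The variables $\mathcal E$ and $e^{-\mathcal E}$ have nonpositive covariance under $\pi_S$. Hence the conditional mean of $\mathcal E$ does not exceed its mean under $\pi_S$. Averaging over $v_{S'}$ and using $2|v_iv_j|\le v_i^2+v_j^2$, we obtain

$$
q\sum_{i\in S}x_i-\sum_{i\in S,\,j\in S'}\kappa_{i-j}(x_i+x_j)\le\frac{M_0|S|}a+\sum_{i\in S,\,j\in S'}\kappa_{i-j}(M_0+x_j).
$$

With $C_0=M_0(1/a+\|\kappa\|_1)$, it follows that

$$
q\sum_{i\in S}x_i\le C_0|S|+2\sum_{i\in S,\,j\in S'}\kappa_{i-j}(x_i+x_j).\tag{A.1}
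$$

By dominated convergence, we can fix an integer $L$ such that

$$
12\sum_{d\in\mathbb Z}\kappa_d\min(1,|d|/L)\le q/2 .
$$

Let $\Xi$ be the largest sum of $x_i$ over $L$ consecutive integers, attained on $[u,u+L)$. Apply (A.1) to $S=\Lambda\cap[u-l,u+L+l)$, and average over $l=0,\dots,L-1$.

The left side is at least $q\Xi$, and $|S|\le3L$. For a given pair $(i,i+d)$, the fraction of values of $l$ with $i\in S$ and $i+d\in S'$ is at most $\min(1,|d|/L)$. It is zero unless $i\in[u-L,u+2L)$. The sum of $x_i+x_{i+d}$ over that interval is at most $6\Xi$. Therefore

$$
q\Xi\le3C_0L+12\,\Xi\sum_d\kappa_d\min(1,|d|/L)\le3C_0L+q\Xi/2 .
$$

Thus every $x_i$ is at most $6C_0L/q$. By Lemma A.1 and Minkowski's inequality, $E\{\xi_i^2|Y\}\le\|\kappa\|_1^2\cdot6C_0L/q$. ∎

## Appendix B. General Results

*Lemma B.1:* Let $H$ be a finite real matrix. Let $\xi$ and $\zeta$ be random vectors whose coordinates have second moments at most $M$. Then

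$$
|E\{\zeta^TH\xi\}|\le2M\|H\|_{\infty,1},\qquad E|H\xi|^2\le2M\|H\|_{\infty,2}^2 .
$$

*Proof:* Grothendieck's inequality states that $|\sum H_{ji}\langle z_j,x_i\rangle|\le K_G\|H\|_{\infty,1}$ for vectors $x_i,z_j$ in the unit ball of a real Hilbert space, where $K_G<2$; see Pisier [17]. Applied in $L^2$, it gives the first bound. The second is the first one for $H^TH$ and $\zeta=\xi$, since $\|H^TH\|_{\infty,1}\le\|H\|_{\infty,2}^2$. ∎

The next lemma is the matrix form of Wiener's lemma, due to Gohberg, Kaashoek and Woerdeman [5], Baskakov [2], and Sjöstrand [15].

*Lemma B.2:* Let a matrix $(A_{ij})_{i,j\in\mathbb Z}$ satisfy $\sum_d\sup_i|A_{i,i+d}|<\infty$ and be invertible on $\ell^2(\mathbb Z)$. Then its inverse satisfies the same summability condition.

*Lemma B.3:* Let $\zeta\sim N(0,\Sigma)$ with $\Sigma\ge a\,\mathrm{Id}$, and let $G$ be a Borel function with $|G|\le1$. Then $\chi(x)=EG(x+\zeta)$ is smooth, $|\nabla\chi|\le a^{-1/2}$, and the Hessian of $\chi$ has spectral norm at most $2/a$.

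*Proof:* For a unit vector $z$, put $N=z^T\Sigma^{-1}\zeta$, so that $EN^2\le1/a$. Differentiation of the normal density shows that the first and second derivatives of $\chi$ in the direction $z$ are $E\{G(x+\zeta)N\}$ and $E\{G(x+\zeta)(N^2-EN^2)\}$. Both bounds follow. ∎
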